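\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DS}{\mathcal{D}_S}
\newcommand{\DT}{\mathcal{D}_T}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{A Residual Stein Discrepancy for Optimal\\ Domain Adaptation with Scarce Target Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unsupervised domain adaptation with scarce target data, a representation must be chosen using $n$ labeled source samples and $m\le n$ unlabeled target samples.
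Von Seeger, Zou and Lerman proposed an asymmetric Stein discrepancy for this task, but found that it has the same rate, $n^{-1/2}+m^{-1/2}$, as maximum mean discrepancy.
We prove that asymmetry can improve the rate, and we determine by how much.
Suppose that predictors lie in the unit ball of a reproducing kernel Hilbert space, that each of $M$ candidate representations can express the labels, and that an unknown one of them aligns the domains.
The minimax mean absolute target error is then of order
\[
\frac1{\sqrt n}+\frac{\sqrt{\min\{\log M,\,m\}}}{m},
\]
and labeling the target sample does not improve this order.
For fixed $M$, about $\sqrt n$ target samples therefore suffice to reach the source rate, whereas minimizing any fixed integral probability metric requires about $n$.
The rate is attained by a Stein discrepancy whose operator is built from the source and evaluated on the target.
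It follows from an oracle inequality that holds for every target distribution.
We also show that the smallest target error that can be certified from data has order $(mn)^{-1/4}+m^{-1}$, and that the polynomial gain is lost when kernel predictors are replaced by small ReLU networks.
\end{abstract}

\section{Introduction}

A predictor trained on one population often has to be used on another, for which no labels have been collected.
Unsupervised domain adaptation (UDA) addresses this situation using labeled source data and unlabeled target data \cite{bendavid}.
Its most common strategy is feature alignment: among the representations that fit the source labels, choose one in which the two domains look alike.

Von Seeger, Zou and Lerman \cite{vzl} study the \emph{scarce target setting}, where the number $m$ of target samples is far below the number $n$ of source samples.
They argue that a discrepancy for this setting should treat the domains differently, and they use a kernelized Stein discrepancy (KSD) with a score fitted to the target.
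Their method does well with a few dozen target samples.
Their analysis, however, gives the rate $n^{-1/2}+m^{-1/2}$, which is also the rate of the symmetric maximum mean discrepancy (MMD), and they leave open a theoretical account of the advantage.
Behind this lies a more basic question.
Can any method turn abundant source data into a better dependence on $m$?

There is reason to expect that none can.
The theory in \cite{vzl} concerns the unit ball of a reproducing kernel Hilbert space (RKHS) under mean absolute error.
In that model, even $m$ \emph{labeled} and noiseless target samples, used alone, leave a worst-case error of order $m^{-1/2}$.

In this work, we show that the answer is nevertheless positive, and we find the optimal rate.
With $M$ candidate representations, the cost of having only $m$ unlabeled target samples is
\[
\sqrt{\min\{\log M,\,m\}}\,/\,m .
\]
Standard discrepancy bounds, combined with a union bound, give $\sqrt{\log M/m}$.
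The new cost is smaller by a factor of $\sqrt m$, and it stays below $m^{-1/2}$ however many candidates there are.
The upper bound needs no model for the target, no dimension bound, no eigenvalue decay and no density ratio.
The matching lower bound holds even for learners that see the target labels.
Table~\ref{tab:rates} places this result beside three others that delimit it.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Task & Worst-case order & Reference\\
\midrule
Select by minimizing an integral probability metric & $\gtrsim m^{-1/2}$ & Proposition~\ref{prop:ipm}\\
Certify the error of one aligned representation & $\asymp (mn)^{-1/4}+m^{-1}$ & Theorems~\ref{thm:estimate}, \ref{thm:certify}\\
Adapt optimally, with or without target labels & $\asymp n^{-1/2}+m^{-1}$ & Theorems~\ref{thm:oracle}, \ref{thm:minimax}\\
Adapt with ReLU predictors, no target labels & $\gtrsim (m\log n)^{-1/2}$ & Theorem~\ref{thm:relu}\\
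\bottomrule
\end{tabular}
\caption{Mean absolute target error for $m\le n$. The selection and adaptation rows have $M=2$.}
\label{tab:rates}
\end{table}

\subsection{Related work}

We describe the closest results on adaptation and on Stein discrepancies, followed by the origins of our tools.

\paragraph{Domain adaptation}
The bounds of \cite{bendavid,mansour,long} control the target error by the source error, a discrepancy, and the error of an ideal joint predictor.
The last term cannot be dropped \cite{impossibility,zhao}, and a version of it appears in our bounds.
Estimating the discrepancy contributes a term of order at least $m^{-1/2}$ to those bounds.
Zhang et al.\ \cite{localized} restrict the discrepancy to predictors with small source error and obtain terms of order $d\log m/m$ for classes of VC dimension $d$.
Our population discrepancy is localized in their sense.
Localization alone does not give our rate: for nearly orthogonal features, the localized RKHS ball still has Rademacher complexity of order $m^{-1/2}$.

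Certifying a target error is the aim of testable learning with distribution shift \cite{tds}.
Chandrasekaran et al.\ \cite{tdskernel} treat kernel regression under squared loss, with hypercontractive source distributions and polynomial sample sizes.
Kernel regression under covariate shift is studied in \cite{mpw}, and model selection by pseudo-labeling in \cite{wang,weill}.
Kostin et al.\ \cite{kostin} use a labeled target sample to choose among source-trained models.
To our knowledge, the rates in Table~\ref{tab:rates} and the dependence $\sqrt{\log M}/m$ have not appeared before.

\paragraph{Stein discrepancy}
A Stein discrepancy averages, under one distribution, functions that have mean zero under another \cite{gm}.
KSD is its kernel form \cite{liu,chwialkowski}.
The parametric rates for estimating KSD and MMD cannot be improved \cite{cks}, so a better estimator of either would not suffice here.
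We change the operator and reverse the roles of the two domains.
Our operator involves a regularized inverse covariance, as does the spectral regularization of \cite{hagrass}.

\paragraph{Techniques}
Kong and Valiant \cite{kv} showed that U-statistics can detect a linear predictor from far fewer samples than are needed to learn it, and this is the source of our gain.
Pairwise sign functions are borrowed from minimum distance estimation \cite{dl}, and adding the test point to the sample is the leave-one-out device of \cite{hlw}.
We control selection bias through information, following \cite{rz}.
Our second-order version of that argument uses the conditioning step from information-theoretic de Finetti theorems \cite{bh,bgk}.

\subsection{Outline}

\S\ref{sec:prelim} fixes the setting, and \S\ref{sec:methodology} defines the discrepancy and the learning rule.
We prove the oracle inequality in \S\ref{sec:target} and a computable error bound in \S\ref{sec:estimate}.
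\S\ref{sec:lower} contains the lower bounds, and \S\ref{sec:discussion} discusses the scope of the results.

\section{Method}

\subsection{Preliminaries}\label{sec:prelim}

Let $\DS,\DT$ be distributions on a standard Borel space $X$, with expectations $\E_S,\E_T$.
Let $g_1,\dots,g_M$ be measurable feature extractors.
Let $k$ be a measurable kernel on the feature space, with separable RKHS $\gH$ and $k(z,z)\le1$.
Write
\[
\phi_j(x)=k(g_j(x),\cdot),\qquad \gF_j=\{\ip{w}{\phi_j(\cdot)}:\|w\|\le1\}.
\]
We observe labeled source points $x_1,\dots,x_n$ and, independently, unlabeled i.i.d.\ points $Y_1,\dots,Y_m\sim\DT$.
As in \cite{vzl}, the target error is $\eps_T(f)=\E_T|f-f_T^*|$, where $f_T^*$ is the target labeling function.
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

We use three standard inequalities.
The first is the variational bound for relative entropy: for bounded $h$,
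\begin{equation}\label{eq:dv}
\E_\nu h\le \KL(\nu\|\mu)+\log\E_\mu e^{h}.
\end{equation}
The second combines symmetrization with the contraction principle with offsets \cite{mz}.
Let $r,r_1,\dots,r_p$ be i.i.d.\ bounded vectors, and let $S=\sum_a\varepsilon_ar_a$ with independent uniform signs $\varepsilon_a$.
For any bounded set of pairs $(v,\kappa)\in\gH\times\R$ and either choice of sign,
\begin{equation}\label{eq:sym}
\E\sup_{(v,\kappa)}\Big[\pm\sum_{a=1}^p\big(|\ip{r_a}{v}|-\E|\ip{r}{v}|\big)-2\kappa\Big]
\le2\,\E\sup_{(v,\kappa)}\big[\ip{S}{v}-\kappa\big].
\end{equation}
The third is Grothendieck's inequality (see \cite{an}): for a real matrix $(A_{ab})$ and vectors of norm at most one,
\begin{equation}\label{eq:groth}
\sum_{a,b}A_{ab}\ip{u_a}{v_b}\le2\max_{s_a,s'_b\in[-1,1]}\sum_{a,b}A_{ab}s_as'_b .
\end{equation}

\subsection{Methodology}\label{sec:methodology}

Fix a tolerance $\alpha\ge0$ and discard the candidates that cannot fit the source labels to this tolerance.
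We are left with the following situation.

\begin{assumption}\label{ass:fit}
For each $j$, both a fitted predictor $\hat f_j\in\gF_j$ and a reference predictor $f_j^*\in\gF_j$ have root mean square error at most $\alpha$ on the source sample.
These predictors and $g_j$ do not depend on the target sample.
\end{assumption}

The learner knows $\hat f_j$, for instance from least squares.
The reference $f_j^*$ is unknown and plays the role of the ideal joint predictor.
Define
\[
\hat\Sigma_j=\frac1n\sum_{i=1}^n\phi_j(x_i)\otimes\phi_j(x_i),\qquad
R_j=\alpha^2(\alpha^2I+\hat\Sigma_j)^{-1},\qquad r_j(x)=R_j^{1/2}\phi_j(x).
\]
For $\alpha=0$, let $R_j$ be the orthogonal projection onto $\ker\hat\Sigma_j$.
In both cases $\|r_j(x)\|\le1$.
The \emph{residual kernel} $K_j(y,y')=\ip{r_j(y)}{r_j(y')}$ is the Gaussian process posterior covariance given the source points, with noise variance $n\alpha^2$.
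It can therefore be computed from evaluations of $k$.

\begin{definition}[Residual Stein discrepancy]
With $\sigma$ ranging over measurable functions $X\to[-1,1]$, let
\[
\rho_j=\sup_{\sigma,\ \|v\|\le1}\E_T\big[\sigma\,\ip{v}{r_j}\big]=\sup_{\|v\|\le1}\E_T|\ip{v}{r_j}| .
\]
Its kernelized form is
\[
\rho_j^2=\sup_\sigma\|\E_T[\sigma r_j]\|^2=\sup_\sigma\E_{Y,Y'\sim\DT}\big[\sigma(Y)\sigma(Y')K_j(Y,Y')\big].
\]
\end{definition}

When $\alpha=0$, the function $\ip{v}{r_j}$ is $\ip{v}{\phi_j}$ minus its minimum-norm interpolant on the source sample.
Thus $\sigma\ip{v}{r_j}$ has mean zero under the empirical source distribution, and under every reweighting of it.
This is the Stein identity behind the name.
If moreover the source labels are zero, then $\rho_j$ is exactly the minimax target error over $\gF_j$ for a learner who knows $\DT$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:fit}, the following hold for each $j$.
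\begin{enumerate}
\item[(a)] $\hat f_j-f_j^*=\ip{v_j}{r_j}$ for some $v_j$ with $\|v_j\|\le3$. In particular, $\eps_T(\hat f_j)\le3\rho_j+\eps_T(f_j^*)$.
\item[(b)] $\E_{Y,Y'\sim\DT}K_j(Y,Y')^2\le2\rho_j^2$.
\item[(c)] If $g_j$ is fixed and the $x_i$ are i.i.d.\ from $\DS$, then for every $B\ge1$,
\[
\E\rho_j\le B\big(\alpha+2n^{-1/2}\big)+\sup_{f\in\gF_j}\big(\E_T|f|-B\,\E_S|f|\big).
\]
\end{enumerate}
\end{lemma}

The supremum in (c) vanishes when the features are aligned, and more generally when their target-to-source density ratio is at most $B$.
For $B=1$ it is at most the discrepancy distance of \cite{mansour}.
Part (b) is a form of the little Grothendieck inequality.

\begin{proof}
We drop the index $j$.

(a) Write $\hat f-f^*=\ip{h}{\phi}$, where $\|h\|\le2$ and $\ip{h}{\hat\Sigma h}\le4\alpha^2$.
If $\alpha=0$, take $v=h$.
Otherwise take $v=R^{-1/2}h$, for which $\|v\|^2=\|h\|^2+\ip{h}{\hat\Sigma h}/\alpha^2\le8$.

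(b) Projecting $r$ does not increase $\rho$, so by dominated convergence we may assume that $\gH$ has a finite orthonormal basis $(e_l)$.
Let $\Sigma=\E_T[r\otimes r]$, let $\xi$ be a standard Gaussian vector, and put $\mu_\xi=\E_T[\|r\|\sign(\ip{\xi}{r})\,r]$.
Then $\|\mu_\xi\|\le\rho$ and $\E_\xi[\xi_l\mu_\xi]=\sqrt{2/\pi}\,\Sigma e_l$.
Bessel's inequality gives
\[
\rho^2\ge\E_\xi\|\mu_\xi\|^2\ge\frac2\pi\sum_l\|\Sigma e_l\|^2=\frac2\pi\,\E K(Y,Y')^2 .
\]

(c) If $\|v\|\le1$, then $f=\ip{v}{r}$ lies in $\gF$ and $\frac1n\sum_if(x_i)^2\le\alpha^2$.
Hence $\E_S|f|\le\alpha+\sup_{h\in\gF}(\E_S|h|-\frac1n\sum_i|h(x_i)|)$.
By \eqref{eq:sym}, this supremum has mean at most $2n^{-1/2}$.
Multiply by $B$ and add $\E_T|f|-B\,\E_S|f|$.
\end{proof}

The learning rule does not take the supremum over all $\sigma$.
It uses only the signs of the disagreements between candidates,
\[
\sigma_{jl}=\sign(\hat f_j-\hat f_l),\qquad \sign(0)=0 .
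\]
To predict at a point $y$, put $N=m+1$ and append $Y_N=y$ to the target sample.
Compute
\begin{align}
U_j(\sigma)&=\frac1{N(N-1)}\sum_{a\ne b}\sigma(Y_a)\sigma(Y_b)K_j(Y_a,Y_b),\notag\\
D_j&=\max_{l\le M}U_j(\sigma_{jl})+\frac1{2N(N-1)}\sum_{a\ne b}K_j(Y_a,Y_b)^2 .\label{eq:criterion}
\end{align}
Let $J$ be the smallest index minimizing $D_j$, and output
\begin{equation}\label{eq:rule}
\hat f(y)=\hat f_J(y).
\end{equation}
Given the residual kernels and the values of the $\hat f_j$, a prediction costs $O(M^2m^2)$ operations.
Note that $D_j\ge0$, since $\sigma_{jj}=0$.

\subsection{Bounds on target error}\label{sec:target}

We condition on the source sample throughout this subsection.
For i.i.d.\ $Y_1,\dots,Y_N\sim\DT$, define the ideal joint error of the family by
\[
\lambda=\E\max_{j\le M}\frac1N\sum_{a=1}^N|f_j^*(Y_a)-f_T^*(Y_a)|\ \le\ \E_T\max_{j\le M}|f_j^*-f_T^*| .
\]

\begin{theorem}\label{thm:oracle}
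Under Assumption~\ref{ass:fit}, for every target distribution and every $m\ge1$, the predictor \eqref{eq:rule} satisfies
\[
\E\,\eps_T(\hat f)\le46\min_{j\le M}\rho_j+3\lambda+23\,\frac{\sqrt{\min\{\log M,\,m+1\}}}{m+1}.
\]
\end{theorem}

The first two terms correspond to the guarantee that Lemma~\ref{lem:basic}(a) gives to a learner who knows $\DT$.
The last term is the whole cost of scarcity.
The criterion $D_j$ is on the scale of a \emph{squared} error, so the proof must show that choosing among $M$ candidates biases it by only $\log M/N^2$.
The next lemma supplies this.
A symmetric choice changes the law of one sample point by $\log M/N$ in relative entropy, but after suitable conditioning it creates only $\log M/N^2$ of dependence between two points.

\begin{lemma}\label{lem:entropy}
Let $N\ge2$.
Let $J$ take finitely many values, let $Y_1,\dots,Y_N$ be exchangeable given $J$, and suppose that
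$\E\,\KL(\mathrm{law}(Y_1,\dots,Y_N\mid J)\,\|\,\DT^{\otimes N})\le L$.
Let $Z_a=z_J(Y_a)$, where each $z_j$ is a measurable map into the unit ball of $\gH$.
There is an integer $0\le t<N/2$ with the following property.
If $\gG$ is generated by $J,Y_1,\dots,Y_t$, if $\nu$ is the law of $Y_N$ given $\gG$, and if $u=\E[Z_N\mid\gG]$, then
\begin{equation}\label{eq:entropy}
\E\,\KL(\nu\|\DT)\le\frac{2L}N,\qquad
\Big|\E\|u\|^2-\E\ip{Z_1}{Z_2}\Big|\le\frac12\E\ip{Z_1}{Z_2}^2+\frac{12L}{N^2}.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le t<N$ let $h_t=\E\,\KL(\mathrm{law}(Y_{t+1}\mid J,Y_1,\dots,Y_t)\,\|\,\DT)$.
The chain rule gives $\sum_th_t\le L$.
By exchangeability, the increments are conditional mutual informations:
\[
h_{t+1}-h_t=I(Y_{t+1};Y_{t+2}\mid J,Y_1,\dots,Y_t)\ge0 .
\]
With $s=\lfloor N/2\rfloor\ge N/3$, monotonicity yields $h_s\le L/(N-s)\le2L/N$.
Some $t<s$ therefore has $h_{t+1}-h_t\le h_s/s\le6L/N^2$.
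Fix this $t$.
The first claim holds because $h_t\le h_s$.

Let $\bar\nu$ be the law of $(Y_{t+1},Y_{t+2})$ given $\gG$.
Both of its marginals equal $\nu$, and $\E\,\KL(\bar\nu\|\nu\otimes\nu)\le6L/N^2$.
Put $H(y,y')=\ip{z_J(y)}{z_J(y')}$, so that $|H|\le1$ and $\E_{\nu\otimes\nu}H=\|u\|^2$.
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, inequality \eqref{eq:dv} gives
\[
\E_{\bar\nu}\Big[\pm\frac H2-\frac{H^2}4\Big]
\le\KL(\bar\nu\|\nu\otimes\nu)+\log\Big(1\pm\frac{\|u\|^2}2\Big)
\le\KL(\bar\nu\|\nu\otimes\nu)\pm\frac{\|u\|^2}2 .
\]
Take expectations, multiply by two, and use exchangeability to replace $(Z_{t+1},Z_{t+2})$ by $(Z_1,Z_2)$.
\end{proof}

If the $Y_a$ are i.i.d.\ from $\DT$ and $J\in\{1,\dots,M\}$ is a symmetric function of them, the hypothesis holds with $L=\log M$, because its left side is the entropy of $J$.

The next two lemmas show that $D_j$ is small when $\rho_j$ is small.
In both, $Y_1,\dots,Y_N$ are i.i.d.\ from $\DT$.
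We fix a candidate, drop its index, and write $r_a=r(Y_a)$.

\begin{lemma}\label{lem:offset}
$\displaystyle \E\sup_{c\in[-1,1]^N}\Big(\Big\|\sum_ac_ar_a\Big\|^2-4\|c\|_1\Big)\le20N^2\rho^2$.
\end{lemma}

\begin{proof}
Let $I$ be a uniformly random subset of $\{1,\dots,N\}$.
Write $v=\sum_ac_ar_a$ and $v'=\sum_{b\notin I}c_br_b$, and let $c'=(c_b)_{b\notin I}$.
With $\Delta=\sum_ac_a^2\|r_a\|^2\le\|c\|_1$, we have
\[
\E_I\ip{v-v'}{v'}=\frac{\|v\|^2-\Delta}4,\qquad
\E_I\|v'\|^2=\frac{\|v\|^2+\Delta}4,\qquad
\E_I\|c'\|_1=\frac{\|c\|_1}2 .
\]
It follows that
\[
\|v\|^2-4\|c\|_1\le\|v\|^2-3\Delta-\|c\|_1
\le\E_I\Big[8\sum_{a\in I}|\ip{r_a}{v'}|-4\|v'\|^2-2\|c'\|_1\Big].
\]
Move the supremum inside $\E_I$, and condition on $I$ and $(r_b)_{b\notin I}$.
For fixed $c'$, the conditional mean of the first two terms is at most $8N\rho\|v'\|-4\|v'\|^2\le4N^2\rho^2$.
To the remainder apply \eqref{eq:sym} with the pairs $(8v',\|c'\|_1)$ and $S=\sum_{a\in I}\varepsilon_ar_a$.
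Averaging also over $(r_b)_{b\notin I}$, its expected supremum is at most
\[
2\,\E\sup_{c'}\big[8\ip{S}{v'}-\|c'\|_1\big]
=2\sum_{b\notin I}\E\big(8|\ip{S}{r_b}|-1\big)_+
\le32\sum_{b\notin I}\E\ip{S}{r_b}^2,
\]
where we used $(x-1)_+\le x^2/4$.
By Lemma~\ref{lem:basic}(b), the right side is at most $64|I|(N-|I|)\rho^2\le16N^2\rho^2$.
\end{proof}

\begin{lemma}\label{lem:max}
For any measurable $\sigma_1,\dots,\sigma_M:X\to[-1,1]$,
\[
\E\max_{l\le M}U(\sigma_l)\le169\rho^2+44\,\frac{\min\{\log M,N\}}{N^2}.
\]
\end{lemma}

\begin{proof}
For every $\sigma$ we have $N(N-1)U(\sigma)\le\|\sum_a\sigma(Y_a)r_a\|^2$.
Lemma~\ref{lem:offset} thus bounds the left side by $40\rho^2+8/N$, which settles the case $\log M>N$.

Otherwise apply Lemma~\ref{lem:entropy} with $J$ the smallest maximizing index, $z_l=\sigma_lr$ and $L=\log M$.
Together with Lemma~\ref{lem:basic}(b), it gives
\begin{equation}\label{eq:maxstep}
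\E\max_lU(\sigma_l)=\E\ip{Z_1}{Z_2}\le\E\|u\|^2+\rho^2+12L/N^2 .
\end{equation}
With $\theta=8/N$, split
\[
\E\|u\|^2=\E\ip{u}{Z_N}\le\E\min\{|\ip{u}{r_N}|,\theta\}+\E\big(|\ip{u}{r_N}|-\theta\big)_+ .
\]
For the first term, condition on $\gG$ and apply \eqref{eq:dv} to $\nu$, $\DT$ and $h=\min\{|\ip{u}{r}|/\theta,1\}$.
Since $e^h\le1+2h$, this term is at most
\[
\theta\,\E\,\KL(\nu\|\DT)+2\rho\,\E\|u\|\le\frac{16L}{N^2}+4\rho^2+\frac14\E\|u\|^2 .
\]
The second term is unchanged if $r_N$ is replaced by $r_a$ for any $a>t$, and there are at least $N/2$ such indices.
It is therefore at most
\[
\frac2N\,\E\sum_{a=1}^N\big(|\ip{u}{r_a}|-\theta\big)_+
=\frac2N\,\E\sup_{c\in[-1,1]^N}\Big(\Big\langle u,\sum_ac_ar_a\Big\rangle-\theta\|c\|_1\Big)
\le\frac14\E\|u\|^2+80\rho^2 .
\]
The last step uses $\ip{u}{v}\le N\|u\|^2/8+2\|v\|^2/N$ and Lemma~\ref{lem:offset}.
Combining the two terms gives $\E\|u\|^2\le168\rho^2+32L/N^2$.
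Substitute this into \eqref{eq:maxstep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $Y_N\sim\DT$ be an independent test point.
Then $J$ is a symmetric function of the i.i.d.\ points $Y_1,\dots,Y_N$, and $\E\,\eps_T(\hat f)=\E|\hat f_J(Y_N)-f_T^*(Y_N)|$.
Let $o$ minimize $\rho_j$, and put $\ell=\min\{\log M,N\}$.
Lemmas~\ref{lem:max} and \ref{lem:basic}(b) give
\begin{equation}\label{eq:DJ}
\E D_J\le\E D_o\le170\rho_o^2+44\ell/N^2 .
\end{equation}

Set $z_j=\sigma_{jo}r_j$ and $Z_a=z_J(Y_a)$.
By Lemma~\ref{lem:basic}(a), pointwise on $X$,
\[
|\hat f_j-\hat f_o|=\sigma_{jo}(\hat f_j-\hat f_o)\le\ip{v_j}{z_j}+|f_j^*-f_T^*|+|f_T^*-\hat f_o| .
\]
Symmetry of $J$ gives $\E|f_J^*(Y_N)-f_T^*(Y_N)|\le\lambda$.
We also have $\eps_T(\hat f_o)\le3\rho_o+\lambda$.
By the triangle inequality,
\begin{equation}\label{eq:reduce}
\E\,\eps_T(\hat f)\le\E\ip{v_J}{Z_N}+\lambda+2\eps_T(\hat f_o)\le\E\ip{v_J}{Z_N}+6\rho_o+3\lambda .
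\end{equation}

Suppose first that $\log M\le N$.
Symmetry and the choice $l=o$ in \eqref{eq:criterion} show that $\E[\ip{Z_1}{Z_2}+\frac12\ip{Z_1}{Z_2}^2]\le\E D_J$.
Lemma~\ref{lem:entropy} then gives $\E\|u\|^2\le\E D_J+12\ell/N^2$.
Moreover $\E\ip{v_J}{Z_N}=\E\ip{v_J}{u}$, since $v_J$ is $\gG$-measurable.

If $\log M>N$, take instead $u=\frac1N\sum_aZ_a$.
Symmetry again gives $\E\ip{v_J}{Z_N}=\E\ip{v_J}{u}$.
Expanding the square gives $\|u\|^2\le D_J+1/N=D_J+\ell/N^2$.

In both cases, \eqref{eq:DJ} yields
\[
\E\ip{v_J}{Z_N}\le3\big(170\rho_o^2+56\ell/N^2\big)^{1/2}\le40\rho_o+23\sqrt\ell/N,
\]
and the theorem follows from \eqref{eq:reduce}.
\end{proof}

\subsection{Convergence rate of empirical estimate}\label{sec:estimate}

Theorem~\ref{thm:oracle} competes with the best candidate, but it does not tell the user whether any candidate is good.
For that we need an observable upper bound on $\rho_j$.
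Fix a candidate and drop its index.
For $m\ge2$ define
\[
\Gamma=\frac1{m(m-1)}\max_{s,s'\in[-1,1]^m}\sum_{1\le a\ne b\le m}s_as_b'K(Y_a,Y_b).
\]
By \eqref{eq:groth}, a semidefinite program computes $\Gamma$ to within a factor of two \cite{an}.

\begin{theorem}\label{thm:estimate}
Let Assumption~\ref{ass:fit} hold, let $0<\eta\le1/e$, and condition on the source sample.
For every target distribution, with probability at least $1-\eta$,
\[
\eps_T(\hat f_j)\le\eps_T(f_j^*)+\hat B,\qquad\text{where }\ \hat B=30\sqrt\Gamma+\frac{48\log(1/\eta)}m .
\]
Moreover, $\E\Gamma\le2\rho^2+16\rho/\sqrt m$.
\end{theorem}

For aligned features and $\alpha=0$, Lemma~\ref{lem:basic}(c) gives $\E\rho\le2n^{-1/2}$.
Averaging over both samples, for $m\le n$ we obtain
\begin{equation}\label{eq:width}
\E\hat B\lesssim(mn)^{-1/4}+\log(1/\eta)/m .
\end{equation}
Source samples thus substitute for target samples through the product $mn$, until $n$ reaches $m^3$.

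\begin{proof}
Let $L=\log(1/\eta)\ge1$ and $E=\{\Gamma\le\rho^2/100\}$.
By Lemma~\ref{lem:basic}(a), it suffices for the first claim to show that $\Pr(E)>\eta$ implies $\rho\le16L/m$.

Suppose $\Pr(E)>\eta$.
The sample conditioned on $E$ is exchangeable and has relative entropy at most $L$ with respect to $\DT^{\otimes m}$.
Fix a unit vector $v$, and apply Lemma~\ref{lem:entropy} to this law with $N=m$, constant $J$, and $z=\sign(\ip{v}{r})\,r$.
Inequality \eqref{eq:groth} gives
\[
\sum_{a\ne b}K(Y_a,Y_b)^2=\sum_{a\ne b}K(Y_a,Y_b)\ip{r_a}{r_b}\le2m(m-1)\Gamma,
\]
so \eqref{eq:entropy} yields $\E\|u\|^2\le\rho^2/50+12L/m^2$.
Now use \eqref{eq:dv} with $h=-|\ip{v}{r}|$, together with $e^{-x}\le1-x/2$ on $[0,1]$.
Since $\E_\nu|\ip{v}{r}|=\ip{v}{u}$, we get
\[
\E_T|\ip{v}{r}|\le2\,\E\ip{v}{u}+4L/m\le0.29\rho+11L/m .
\]
Taking the supremum over $v$ gives $\rho\le16L/m$.

For the second claim, let $I$ be a uniformly random subset of $\{1,\dots,m\}$.
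Each ordered pair $a\ne b$ has $a\in I$ and $b\notin I$ with probability $1/4$.
Therefore
\[
m(m-1)\Gamma\le4\,\E_I\sup_{s'}\sum_{a\in I}|\ip{r_a}{v_{s'}}|,\qquad v_{s'}=\sum_{b\notin I}s_b'r_b .
\]
Fix $I$, and let $p=|I|$ and $q=m-p$.
By \eqref{eq:sym} and Lemma~\ref{lem:basic}(b), the expected supremum is at most
\[
p\,\E\sup_{s'}\E_T|\ip{r}{v_{s'}}|+2q\sqrt{2p}\,\rho .
\]
Write $\mu_\sigma=\E_T[\sigma r]$, so that $\|\mu_\sigma\|\le\rho$ and $\sup_{s'}\E_T|\ip{r}{v_{s'}}|=\sup_\sigma\sum_{b\notin I}|\ip{\mu_\sigma}{r_b}|$.
Apply \eqref{eq:sym} again, with $S'=\sum_{b\notin I}\varepsilon_br_b$.
The mean of this last supremum is at most
\[
q\rho^2+2\,\E\sup_\sigma\ip{S'}{\mu_\sigma}=q\rho^2+2\,\E\,\E_T|\ip{S'}{r}|\le q\rho^2+2\sqrt{2q}\,\rho .
\]
The total is $pq\rho^2+2\sqrt2(p\sqrt q+q\sqrt p)\rho\le m^2\rho^2/4+2m^{3/2}\rho$.
Multiplying by $4/(m(m-1))\le8/m^2$ completes the proof.
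\end{proof}

\section{Optimality}\label{sec:lower}

We now show that both rates are optimal, and we compare them with existing criteria and with neural predictors.

\subsection{Setup}

An \emph{instance} is a triple $(\DS,\DT,f^*)$, where $f^*$ labels both domains and both samples are i.i.d.
It is \emph{realizable} if, for every $j$, some member of $\gF_j$ equals $f^*$ almost surely under both distributions.
It is \emph{alignable} if, for at least one $j$, the features $g_j$ have the same law in both domains.

Let $\mathcal R(n,m,M)$ be the minimax expected target error over realizable and alignable instances, in the worst case over $X$, $k$ and $g_1,\dots,g_M$.
The learner knows these objects and may output any function on $X$.
Let $\mathcal R^{\rm lab}(n,m,M)$ be the same quantity when the $m$ target samples come with their labels.

Two of our constructions use the following standard second moment bound for spiked models (see \cite{pwbm}).

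\begin{lemma}\label{lem:spike}
Let $w$ be uniform on the unit sphere of a $d'$-dimensional subspace of $\R^d$.
Let $G_a\sim\mathcal N(0,I_d)$ and uniform signs $\zeta_a$, for $a\le N$, be independent of each other and of $w$.
If $N\theta^2\le d'/50$, then the laws of $(G_a+\sqrt\theta\,\zeta_aw)_{a\le N}$ and $(G_a)_{a\le N}$ are within $0.06$ in total variation.
\end{lemma}

\begin{proof}
Given $w$, one observation has likelihood ratio $e^{-\theta/2}\cosh(\sqrt\theta\ip{w}{y})$.
With $w'$ an independent copy of $w$,
\[
1+\chi^2=\E\cosh(\theta\ip{w}{w'})^N\le\E e^{N\theta^2\ip{w}{w'}^2/2}\le(1-N\theta^2/d')^{-1/2},
\]
because the even moments of $\ip{w}{w'}$ are at most those of $\mathcal N(0,1/d')$.
The total variation distance is at most $\frac12\sqrt{\chi^2}$.
\end{proof}

\subsection{Results}

\subsubsection{The minimax rate}

\begin{theorem}\label{thm:minimax}
For all $1\le m\le n$ and $M\ge1$,
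\[
\mathcal R(n,m,M)\asymp\mathcal R^{\rm lab}(n,m,M)\asymp\frac1{\sqrt n}+\frac{\sqrt{\min\{\log M,\,m\}}}m .
\]
\end{theorem}

For the second term, we let the candidates disagree on about $\log M$ target subpopulations, each of mass about $1/m$.
The norm constraint allows disagreements of size about $(\log M)^{-1/2}$, and a constant fraction of the subpopulations is never sampled.

\begin{proof}
Clearly $\mathcal R^{\rm lab}\le\mathcal R$.
The upper bound on $\mathcal R$ is Theorem~\ref{thm:oracle} with $\alpha=\lambda=0$, combined with Lemma~\ref{lem:basic}(c) for an aligned candidate.
It remains to bound $\mathcal R^{\rm lab}$ below by each of the two terms.

For the first term, let both domains be uniform on $4n$ orthonormal vectors, and let every $\phi_j$ be the identity.
Give the vectors independent uniform labels $\pm(4n)^{-1/2}$, which are realizable.
A test point is absent from both samples with probability at least $1/2$.
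The expected error is thus at least $1/(4\sqrt n)$.

For the second term, let $M\ge2$, $L=\min\{\lfloor\log_2M\rfloor,m\}$ and $\tau=(10L)^{-1/2}$.
We use $2^L$ candidates, indexed by $b\in\{\pm1\}^L$, and repeat some of them to reach $M$.
For a large integer $A$, an input is a list $x=(\xi_b,\omega_b)_b$ with $\xi_b\in\{\pm1\}$ and $\omega_b\in\{1,\dots,A\}$.
With orthonormal $e_0,\dots,e_A$, set
\[
\phi_b(x)=\xi_b(e_0+e_{\omega_b})/\sqrt2 .
\]
Choose an instance at random as follows.
Draw $\beta\in\{\pm1\}^L$ and symbols $\omega_{b,i}\in\{1,\dots,A\}$, for all $b$ and $1\le i\le L$, independently and uniformly.
Put $S_b=\{\omega_{b,1},\dots,\omega_{b,L}\}$, and adopt the convention $b_0=\beta_0=1$.

Each input has a type $i\in\{0,\dots,L\}$.
Source inputs have type $0$.
A target input has each type $i\ge1$ with probability $1/(2m)$, and type $0$ otherwise.
Given the type $i$, draw a uniform sign $\xi$ and put $\xi_b=b_i\xi$ for all $b$.
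If $b_i\ne\beta_i$, put $\omega_b=\omega_{b,i}$.
If $b_i=\beta_i$, draw $\omega_b$ independently and uniformly from the complement of $S_b$.
The label is $f^*(x)=\tau\xi_\beta$.

Candidate $\beta$ is aligned.
For realizability, let $w_b=\sqrt2\,\tau(e_0-2\sum_{\omega\in S_b}e_\omega)$.
Then $\|w_b\|^2\le2\tau^2(1+4L)\le1$, and in both domains
\[
\ip{w_b}{\phi_b(x)}=\tau\xi_b\big(1-2\cdot\mathbf 1\{\omega_b\in S_b\}\big)=\tau\beta_i\xi=f^*(x).
\]

We may assume that predictions lie in $[-\tau,\tau]$.
Consider the modified experiment in which every draw from the complement of $S_b$ is replaced by a uniform draw from $\{1,\dots,A\}$.
This changes the joint law of the parameters, the samples and the test point by at most $2^LL(n+m+1)/A$ in total variation.

In the modified experiment, condition on all the types.
Suppose that the test point has a type $i\ge1$ that does not occur in the target sample.
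The symbols $\omega_{b,i}$ then appear nowhere in the training data.
Hence the symbols of the test point are independent and uniform, whatever the value of $\beta_i$.
It follows that $\beta_i$ is independent of the labeled samples, the test point, and its sign $\xi$.
Since the test label is $\tau\beta_i\xi$, the conditional expected error is at least $\tau$.
The event in question has probability
\[
\frac L{2m}\Big(1-\frac1{2m}\Big)^m\ge\frac L{4m}.
\]
Letting $A\to\infty$ gives $\mathcal R^{\rm lab}\ge\sqrt L/(4\sqrt{10}\,m)$.
Finally, $L\ge\frac12\min\{\log M,m\}$.
\end{proof}

\subsubsection{Baseline methods}

Call a rule a \emph{minimum discrepancy rule} if it selects the first candidate with the smallest estimated discrepancy between source and target features, and returns that candidate's minimum-norm interpolant of the source labels.

\begin{proposition}\label{prop:ipm}
Let $M=2$ and $k(z,z')=e^{-(z-z')^2/2}$ on $\R$.
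\begin{enumerate}
\item[(a)] Let the discrepancy be any fixed, finite integral probability metric between the empirical feature distributions.
For all $n\ge m\ge64$, there is a realizable and alignable instance on which the minimum discrepancy rule has expected error $\gtrsim m^{-1/2}$.
\item[(b)] Let the discrepancy be the plug-in KSD of \cite{vzl} with a Gaussian target model.
There is a realizable and alignable instance on which the expected error of the rule does not tend to zero as $n,m\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts the two features are independent coordinates of the input, and the label is a positive constant.
The features take finitely many values, so the instance is realizable when this constant is small enough.

(a) Let $p=1/(64\sqrt m)$ and take the label $1/2$, which is small enough here.
Feature 1 equals $0$ on the source and is Bernoulli$(p)$ on the target.
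Its interpolant $\frac12k(0,\cdot)$ has target error $p(1-e^{-1/2})/2$.
Feature 2 is Bernoulli$(1/2)$ in both domains.
On $\{0,1\}$, an integral probability metric is a fixed multiple of the absolute difference of the means.

For feature 1, the empirical difference is at most $4p$ with probability at least $3/4$, by Markov's inequality.
For feature 2, it is at most $4p$ with probability at most $(8pm+1)/\sqrt m\le1/4$, since no atom of the Binomial$(m,1/2)$ law exceeds $m^{-1/2}$.
Feature 1 is therefore selected with probability at least $1/2$.

(b) Let feature 2 be uniform on $\{\pm1\}$ in both domains.
Its KSD to $\mathcal N(0,1)$, in the squared convention of \cite{vzl}, is $s_0=\E_{t\sim\mathcal N(0,1)}(t\cos t-\sin t)^2>0$.
Give feature 1 a finitely supported source law whose KSD to $\mathcal N(0,1)$ is below $s_0$.
Such a law exists because the expected KSD of the empirical measure of a normal sample tends to zero.

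The minimum-norm interpolant of the constant $1$ on this support tends to zero at infinity, so it is below $1/2$ at some point $z_0>1$.
Give feature 1 the target law with mass $1/(2z_0^2)$ at each of $\pm z_0$ and the rest at $0$.
Both fitted Gaussian models converge to $\mathcal N(0,1)$.
Feature 1 is thus selected with probability tending to one, and its target error stays bounded away from zero.
\end{proof}

\subsubsection{Certified error bounds}

Take $M=1$.
A \emph{certified predictor} is a pair $(\hat f,\hat B)$, computed from the labeled source sample and the unlabeled target sample, such that $\Pr(\eps_T(\hat f)\le\hat B)\ge0.95$ on every realizable instance, whether aligned or not.

\begin{theorem}\label{thm:certify}
Let $1\le m\le n$, and let $k$ be the linear kernel on the unit ball of $\R^d$ with $d=100n$.
For every certified predictor there is an instance with $\DS=\DT$ and $f^*=0$ on which, with probability at least $1/2$,
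\[
\hat B\gtrsim(mn)^{-1/4}+m^{-1}.
\]
\end{theorem}

This matches \eqref{eq:width}.
It applies to every observable generalization bound, including those based on a Stein discrepancy with any target model.

\begin{proof}
Suppose that a unit vector $w$ is orthogonal to the support of $\DS$ and that $\E_T|\ip{w}{Y}|\ge\delta$.
The labeling functions $\pm\ip{w}{\cdot}$ both give zero source labels, and every predictor has error at least $\delta$ for one of them.
Hence $\Pr(\hat B\ge\delta)\ge0.9$, and the same holds for any mixture of such instances.
It therefore suffices to find a mixture whose data are within $0.4$ in total variation of the data from an instance with $\DS=\DT$ and $f^*=0$.

For $\delta=1/(4m)$, let $\DS$ be the point mass at $e_1$, and let $\DT$ move mass $\delta$ to $w=e_2$.
The distance from the data with $\DT=\DS$ is at most $1/4$.

For the other term, the inputs are the directions of the following random vectors.
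Under the aligned instance, all vectors are $\mathcal N(0,I_d)$.
Under the mixture, $w$ is a uniform unit vector, source vectors are $\mathcal N(0,I_d-ww^\top)$, and target vectors are $G+\sqrt\theta\,\zeta w$ as in Lemma~\ref{lem:spike}, with $\theta=\frac1{10}\sqrt{d/m}$.
Revealing the lengths can only increase total variation, so we compare the vectors themselves.

Both laws of the source sample are invariant under orthogonal maps of $\R^d$.
Their distance is therefore that between their Gram matrices, which are $n\times n$ Wishart matrices with $d$ and $d-1$ degrees of freedom.
The density of the first with respect to the second is proportional to the square root of the determinant.
Under the second, the determinant is a product of independent $\chi^2_{d-i}$ variables, $1\le i\le n$.
Since $(\E\chi_q)^2\ge q-1$ by the Gaussian Poincar\'e inequality, the $\chi^2$-divergence is at most
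\[
\prod_{i=1}^n\frac{d-i}{d-i-1}-1=\frac n{d-n-1}\le\frac1{98}.
\]
The source samples are thus within $0.06$ in total variation.

Given the source sample, $w$ is uniform on the unit sphere of the orthogonal complement of its span.
Lemma~\ref{lem:spike} with $d'=d-n$ shows that the target sample adds at most $0.06$.

Finally, a target vector $V$ has $|\ip{w}{V}|\ge\sqrt\theta$ with probability at least $1/2$, and $\|V\|^2\le8d$ with probability at least $3/4$.
We may therefore take $\delta=\frac14\sqrt{\theta/(8d)}\asymp(mn)^{-1/4}$.
\end{proof}

For example, take $m=\sqrt n$ and two candidates.
Minimizing MMD can leave an error of order $n^{-1/4}$, and the best worst-case certificate has order $n^{-3/8}$.
The rule \eqref{eq:rule} has error of order $n^{-1/2}$.

\subsubsection{Neural predictors}

One might suspect that Theorem~\ref{thm:oracle} is a general consequence of realizability.
The last result shows that it depends on the Hilbert structure.
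For features in the Euclidean unit ball, consider the networks
\begin{equation}\label{eq:net}
z\mapsto\sum_{l=1}^{10}c_l(\ip{a_l}{z}+b_l)_+,\qquad\sum_l|c_l|\le1,\quad\|a_l\|\le1,\quad|b_l|\le1 .
\end{equation}
Like the RKHS ball, this class has Rademacher complexity $O(n^{-1/2})$ in every dimension.

\begin{theorem}\label{thm:relu}
If $\gF_j$ consists of the networks \eqref{eq:net} composed with $g_j$, then in the worst case over the feature dimension,
$\mathcal R(n,m,2)\gtrsim(m\log(n+m))^{-1/2}$ for all $n,m\ge1$.
\end{theorem}

\begin{proof}
Put $s^2=2\log(60(n+m+1))$, $\theta=9s^2$, $d=\lceil50(m+1)\theta^2\rceil$ and $b=s/(2\sqrt d)$.
Let $w$ be a uniform unit vector in $\R^d$, and let $G,\zeta$ be as in Lemma~\ref{lem:spike}.
A \emph{plain} vector is $z=G/(2\sqrt d)$, conditioned on $\|z\|\le1$ and $|\ip{w}{z}|\le b$.
A \emph{spiked} vector is $z=(G+3s\zeta w)/(2\sqrt d)$, conditioned on $\|z\|\le1$ and $|\ip{w}{z}|\ge2b$.
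Since $\sqrt d\ge4s$, each conditioning event contains $\{|\ip{w}{G}|\le s,\ \|G\|\le\sqrt d+s\}$.
It therefore fails with probability at most $3e^{-s^2/2}$.

An input is $x=(\xi_1,z_1,\xi_2,z_2)$, where $\xi_1$ is a uniform sign and $\xi_1,z_1,z_2$ are independent given $w$.
Let $g_j(x)=(\xi_j,z_j)/\sqrt2$ and fix $o\in\{1,2\}$.
On the source, $\xi_2=\xi_1$ and both vectors are plain.
On the target, $\xi_2=-\xi_1$, the vector $z_o$ is plain, and the other vector is spiked.
The label is $f^*(x)=b\xi_o/34$.

Candidate $o$ is aligned, and it expresses $f^*$ through $\xi=(\xi)_+-(-\xi)_+$.
Let $\psi(t)=(|t|-b)_+-(|t|-2b)_+$.
The other candidate expresses $f^*$ as $(b\xi-2\xi\psi(\ip{w}{z}))/34$, where $(\xi,z)$ are its own coordinates.
This function has the form \eqref{eq:net}, as one sees by halving the argument of each ReLU in
\[
\xi\psi(\ip{w}{z})=\sum_{\iota,\iota'=\pm1}\iota\Big[(\iota'\ip{w}{z}+\iota\xi-1-b)_+-(\iota'\ip{w}{z}+\iota\xi-1-2b)_+\Big].
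\]

Consider the joint law of the labeled source sample, the unlabeled target sample and the test point, averaged over $w$.
Removing all conditioning changes it by at most $6(n+m+1)e^{-s^2/2}=0.1$ in total variation.
Removing the spikes then changes it by at most $0.06$, by Lemma~\ref{lem:spike}.
The resulting law does not depend on $o$, so the laws for $o=1$ and $o=2$ are within $0.32$.
The test label is $b\xi_1/34$ in one case and $-b\xi_1/34$ in the other.
One of the two expected errors is therefore at least $0.68\,b/34\asymp(s\sqrt m)^{-1}$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The results support the premise of \cite{vzl} that scarce target data call for an asymmetric discrepancy, and they quantify the best possible benefit.
The asymmetry that attains it runs in the opposite direction to the one proposed there.
The source sample is used to remove the directions in which predictors are already determined.
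The target sample is used only to detect correlation in what remains, and detection can draw on all $m^2$ pairs of target points.
We have not run experiments, and the theory does not explain the benchmark performance of the particular method in \cite{vzl}.

The theory has several limitations.
The term $\lambda$ asks every candidate to admit a good joint predictor, so it excludes representations that align the domains while permuting the labels.
The lower bounds in Theorems~\ref{thm:minimax} and \ref{thm:certify} are worst cases over kernels, and a particular kernel may allow faster rates.
The gain also depends on the loss.
It holds for mean absolute error, which bounds $\gamma$ times the misclassification rate when the labels are $\pm\gamma$.
It fails for root mean square error, where the construction in Theorem~\ref{thm:minimax} gives a lower bound of order $m^{-1/2}$.
Finally, the fit to the source is measured in root mean square.
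Whether a similar gain is possible when the source labels are only separated by a margin remains open.

We have determined the minimax target error of choosing a representation for kernel predictors, up to universal constants in $n$, $m$ and $M$.
It is attained by an explicit U-statistic criterion, and at this rate unlabeled target samples are as useful as labeled ones.

\end{document}
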